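# Sparsifying Minimum Linear Ordering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minimum Linear Ordering Problem (MLOP), an ordering of $n$ elements costs the total value of a set function $f$ on its suffixes. This paper asks how many terms of $f$ the objective really depends on, when $f$ is a sum of monotone terms. The goal is a small reweighted subfamily that preserves the cost of every ordering within a factor $1\pm\epsilon$.

For Min Sum Set Cover on an $r$-uniform hyper-graph, no hyper-edge can be dropped if all values of $f$ must be preserved. We show that $O\big(n\,(n/\epsilon^2)^{1-2^{1-r}}\big)$ hyper-edges nevertheless preserve the costs of all orderings. For Min Sum Vertex Cover this is $O(n^{3/2}/\epsilon)$ edges. A random sample of $O\big((n/\epsilon^2)^{1-2^{-r}}\big)$ hyper-edges preserves any one ordering with probability $9/10$. Both bounds are optimal up to absolute constants, for every $r\ge2$ and $n^{-1/2}\le\epsilon\le1/4000$.

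For Multiple Intents Ranking with a fixed weight vector that ends in exactly $d-1\ge1$ zeros, and a small constant $\epsilon$, the optimal exponent of $n$ is $2-2^{1-d}$. In contrast, $O(n/\epsilon^3)$ terms suffice for any sum of monotone functions if we only want to recover a near-optimal ordering.

## 1 Introduction

Iwata, Tetali, and Tripathi [11] introduced the MLOP as a common framework for several ordering problems. Let $V$ be a set of $n\ge2$ elements. For a bijection $\sigma:V\to\{1,\dots,n\}$, put $S_i=S_i(\sigma)=\{v\mid\sigma(v)\ge i\}$. The cost of $\sigma$ under a set function $f$ is
$$c_f(\sigma)=\sum_{i=1}^n f(S_i).$$
Their examples include Min Sum Vertex Cover (MSVC), Min Sum Set Cover (MSSC), and Multiple Intents Ranking (MIR). In each of these, $f=\sum_{e\in E}f_e$ has one monotone term for every edge, hyper-edge, or type of user. The number of terms can be far larger than $n$. We ask how many of them are needed.

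A *reweighting* of $f$ is a function $f'=\sum_e\lambda_ef_e$ with $\lambda\ge0$. Its *size* is the number of nonzero $\lambda_e$. For $0<\epsilon\le1/2$, we call $f'$ an *$\epsilon$-sparsifier* if
$$|c_{f'}(\sigma)-c_f(\sigma)|\le\epsilon\,c_f(\sigma)\tag{1}$$
for every ordering $\sigma$. A sparsifier can stand in for the instance even when constraints on the ordering, or further terms, are added later.

The obvious way to obtain (1) is to preserve every value $f(S)$. This works well for submodular terms, but for supermodular terms it can save nothing. In MSVC, $f(S)$ is the weight of the edges inside $S$, so the two-element sets force us to keep every edge. It turns out that the sum over suffixes can be compressed even though its summands cannot.

### 1.1 Results and Techniques

The *rank* of a hyper-graph is the largest size of a hyper-edge. The lower bounds in Theorems 1–3 are for the range
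$$n^{-1/2}\le\epsilon\le1/4000.\tag{2}$$
The upper bounds hold for all $\epsilon$. The constants hidden in Theorems 1–3 are absolute.

**Theorem 1.** *Every MSSC instance of rank at most $r$ has an $\epsilon$-sparsifier of size*
$$O\Big(n\,(n/\epsilon^2)^{1-2^{1-r}}\Big).$$
*One can be found with probability at least $2/3$ in time polynomial in the input size and $1/\epsilon$. For every $r\ge2$ and $\epsilon$ in the range (2), some unweighted instance requires this size, up to a constant factor.*

Thus the answer is $\Theta(n^{3/2}/\epsilon)$ for graphs, $\Theta(n^{7/4}/\epsilon^{3/2})$ for rank three, and $\Theta(n^{15/8}/\epsilon^{7/4})$ for rank four.

The proof compares the weight of a hyper-edge with the optimum of a *pinned* instance, in which certain vertices belong to every suffix. We pin vertices recursively, and the greedy algorithm of [11] tells us which ones to pin. The lower bound uses a complete multipartite hyper-graph in which the sizes of the parts are roughly repeated square roots.

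We also consider a weaker guarantee. An *$\epsilon$-estimator* is a random reweighting that satisfies (1) with probability at least $9/10$ for each fixed $\sigma$. Its size is the largest size it can take.

**Theorem 2.** *Every MSSC instance of rank at most $r$ has an $\epsilon$-estimator of size $O\big((n/\epsilon^2)^{1-2^{-r}}\big)$. For every $r\ge1$ and $\epsilon$ in the range (2), this is optimal up to a constant factor.*

For fixed $r$ and $\epsilon$, this is sublinear in the number of vertices. For MSVC it is $\Theta(n^{3/4})$ edges, sampled before the ordering is known.

Without a bound on the rank, MSSC is as hard to compress as any monotone instance. The lower bounds also apply to arbitrary encodings. A *sketch* is a bit string, possibly randomized, from which the costs of all orderings can be recovered simultaneously within $1\pm\epsilon$ with probability at least $2/3$.

**Theorem 3.** *Every sum of monotone terms has an $\epsilon$-sparsifier of size $O(n^2/\epsilon^2)$ and an $\epsilon$-estimator of size $O(n/\epsilon^2)$. In the range (2), the following hold.*

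*(a) Both bounds are optimal up to constant factors, already for MSSC.*

*(b) Sketches for unweighted MSSC of rank at most $r$, where $r\ge2$, need $\Omega\big(n(n/\epsilon^2)^{1-2^{1-r}}\big)$ bits.*

*(c) The optimal length of a sketch for unweighted MSSC of unrestricted rank is $\Theta(n^3/\epsilon^2)$ bits.*

The upper bounds here are routine importance sampling. The content of the theorem lies in the lower bounds.

In MIR, each hyper-edge carries a vector of weights. We say that a nonzero vector has *slack* $d$ if it ends in exactly $d-1$ zeros. For a fixed vector, the slack determines the exponent, whatever the size of the hyper-edges.

**Theorem 4.** *Consider an MIR instance in which every weight vector has slack at most $d$ and sums to at most $K$ times its last nonzero entry. It has an $\epsilon$-sparsifier of size*
$$O\Big(K\epsilon^{-2}\,n^{2-2^{1-d}}(\log n)^{2^{1-d}}\Big).$$
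*Conversely, fix any weight vector of slack $d\ge2$. There is an $\epsilon>0$ such that, for all large $n$, some instance using only this vector requires size $\Omega(n^{2-2^{1-d}})$.*

In generalized min sum set cover, a hyper-edge $e$ is covered by its $k_e$-th vertex. This is the case $K=1$, with slack $|e|-k_e+1$.

Finally, the superlinear sizes above are not needed for unconstrained minimization.

**Theorem 5.** *Let $f$ be a sum of monotone terms, and let $\pi$ be an $\alpha$-approximate ordering. Sampling terms according to their costs under $\pi$ gives, with probability at least $2/3$, a reweighting $f'$ of size $O(\alpha n/\epsilon^3)$ with the following property. Any $\beta$-approximate ordering for $f'$ can be merged with $\pi$, by one sort, into a $(1+O(\epsilon))\beta$-approximate ordering for $f$.*

### 1.2 Prior Work

We are not aware of earlier work on sparsifying the ordering objective itself, as opposed to the function $f$. Two lines of research are close.

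**Ordering problems:** Feige, Lovász, and Tetali [9] showed that the greedy algorithm is a factor 4 approximation for MSSC, and that this is optimal unless P = NP. Iwata, Tetali, and Tripathi [11] extended the factor 4 to supermodular MLOP and obtained a factor 2 for monotone submodular MLOP. The latter was refined in [8], and general submodular MLOP was settled by Abboud and Schwartz [1].

MIR is due to Azar, Gamzu, and Yin [3], and a recent preprint gives a factor 4 for it [17]. For MSVC, Bansal, Batra, Farhadi, and Tetali [4] obtained a factor $16/9$. They also reported an error in the factor 1.79 analysis of [11], which we do not use. In all these monotone cases, an ordering with constant $\alpha$ is available for Theorem 5.

**Sparsification:** Benczúr and Karger [6] introduced cut sparsifiers. Sums of symmetric or monotone submodular functions can be reduced to $\tilde O(n/\epsilon^2)$ terms while preserving all values, by the work of Jambulapati, Lee, Liu, and Sidford on sums of norms [12]. Polynomial bounds are known for arbitrary nonnegative submodular terms [13, 5]. These results imply (1) for those classes. The terms of MSSC are conjunctions, for which such sparsification is impossible, as Filtser and Krauthgamer observed for two variables [10]. In rank $r$, preserving all values can require $\binom nr$ terms.

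We borrow several tools. Our sampling follows the sensitivity framework of Langberg and Schulman [14]. Lemma 5 is a variant of the strength decompositions of [6] and of Quanrud [16], and the parameter $K$ plays the role of the *spread* in [13]. The distinction between all queries and one query, and the use of blocks of size about $1/\epsilon^2$ in lower bounds, come from work on cut sketches [2]. Storing extra bits inside large hyper-edges, as we do for Theorem 3(c), has precedents in [15, 13, 7].

### 1.3 Preliminaries

Every term $f_e$ is monotone and normalized, that is, $f_e(\emptyset)=0$. We assume $f(V)>0$ and write $OPT=\min_\sigma c_f(\sigma)$.

In MIR, a hyper-edge $e\subseteq V$ carries a nonzero vector of $|e|$ nonnegative weights. For each $j$, it pays the $j$-th weight times the position of its $j$-th earliest vertex. Equivalently, $f_e(S)$ is the sum of the last $|S\cap e|$ weights [11]. We write $d_e$ for the slack and $w_e$ for the last nonzero weight. Then
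$$f_e(S)=0\ \text{ if }|S\cap e|<d_e,\qquad f_e(S)\ge w_e\ \text{ otherwise.}$$
MSSC is the case of vectors $(w_e,0,\dots,0)$. There $d_e=|e|$ and $f_e(S)=w_e\mathbf 1[e\subseteq S]$, and we take the hyper-edges to be distinct.

To *sample with probabilities $p_e$* means to set, independently, $\lambda_e=1/p_e$ with probability $p_e$ and $\lambda_e=0$ otherwise. The expected size is $\sum_ep_e$. By Markov's inequality, the size exceeds 20 times its expectation with probability at most $1/20$. We therefore only bound expected sizes.

**Lemma 1.** *Let $x_e\ge0$ and $M>0$, with $x_e\le Mp_e$ whenever $p_e<1$. Put $\mu=\sum_ex_e$ and $\Delta=\sum_e(\lambda_e-1)x_e$. Then $\mathbb E|\Delta|\le\sqrt{M\mu}$, and for $0<\delta\le1$ and $y>0$,*
$$\Pr\big[\,|\Delta|>\delta\mu+y\,\big]\le2\exp\Big(-\frac{\delta y}{3M}\Big).$$

*Proof.* The summands of $\Delta$ are independent, have mean zero, and are at most $M$ in absolute value. Their total variance is at most $M\mu$, which gives the first claim. For $u=\delta\mu+y$, Bernstein's inequality bounds the probability by $2\exp\big(-u^2/(2M\mu+2Mu/3)\big)$. Since $\mu\le u/\delta$, the denominator is at most $3Mu/\delta$. Finally, $u\ge y$. ∎

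## 2 Monotone Linear Ordering

This section applies to any sum of monotone terms.

### 2.1 Sampling Against the Pinned Optimum

For $S\subseteq V$, define the *pinned optimum*
$$\Phi(S)=\min_\sigma\sum_{i=1}^nf\big(S_i(\sigma)\cup S\big).$$
This is the optimal cost when the elements of $S$ are never removed. The function $\Phi$ is monotone, and $\Phi(S)\ge f(V)>0$. The next lemma shows that we can afford an additive error of order $\epsilon\Phi(S)/n$ in each value $f(S)$.

**Lemma 2.** *For every ordering $\sigma$, we have $\sum_{j=1}^n\Phi(S_j(\sigma))\le2n\,c_f(\sigma)$.*

*Proof.* Using $\sigma$ itself in the definition of $\Phi(S_j)$ gives
$$\Phi(S_j)\le\sum_{i\le j}f(S_i)+(n-j)f(S_j)\le c_f(\sigma)+nf(S_j).$$
Now sum over $j$. ∎

**Lemma 3.** *Let $h_e$ be set functions with $0\le h_e\le f_e$, and let $\Lambda>0$. Suppose that*
$$p_e\ge\min\{1,\ \Lambda h_e(S)/\Phi(S)\}\qquad\text{for all }e\text{ and }S.\tag{3}$$
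*Put $\Delta(S)=\sum_e(\lambda_e-1)h_e(S)$.*

*(a) If $\Lambda\ge12n^2/\delta^2$ with $0<\delta\le1$, then with probability at least $0.99$, all orderings satisfy $\sum_i|\Delta(S_i)|\le3\delta\,c_f(\sigma)$.*

*(b) Each ordering satisfies $\mathbb E\sum_i|\Delta(S_i)|\le\sqrt{2n/\Lambda}\;c_f(\sigma)$.*

*Proof.* For a fixed $S$, Lemma 1 applies with $x_e=h_e(S)$, $M=\Phi(S)/\Lambda$, and $\mu\le f(S)$.

For (a), take $y=\delta\Phi(S)/n$. The inequality
$$|\Delta(S)|\le\delta f(S)+\delta\Phi(S)/n$$
fails with probability at most $2\exp(-4n)$. It therefore holds for all $2^n$ sets with probability at least $0.99$. Sum it over the suffixes of $\sigma$ and apply Lemma 2.

For (b), we have $\mathbb E|\Delta(S_i)|\le\sqrt{\Phi(S_i)f(S_i)/\Lambda}$. Apply the Cauchy–Schwarz inequality and Lemma 2. ∎

When (3) holds with $h_e=f_e$, we use two values of $\Lambda$:
$$\Lambda_{\rm all}=108\,n^2/\epsilon^2,\qquad\Lambda_{\rm one}=800\,n/\epsilon^2.$$
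By part (a), the first gives an $\epsilon$-sparsifier with probability at least $0.99$. By part (b) and Markov's inequality, the second violates (1) for a fixed $\sigma$ with probability at most $1/20$. Replacing every outcome of more than 20 times the expected size by the zero function then gives an $\epsilon$-estimator.

The probabilities $p_e=\min\{1,\Lambda f_e(V)/f(V)\}$ satisfy (3) with $h_e=f_e$, and they sum to at most $\Lambda$. This proves the first sentence of Theorem 3.

### 2.2 Preserving the Optimum

*Proof of Theorem 5.* Put $k=1+\lceil1/\epsilon\rceil$. Call $\sigma$ *conforming* if $\sigma(v)\le k\pi(v)$ for all $v$.

Given any $\sigma$, let $\tilde\sigma$ sort the elements by the key $\min\{k\pi(v),\ k\sigma(v)/(k-1)\}$. At most $x$ elements have key at most $x$, so $\tilde\sigma(v)$ is at most the key of $v$. Hence $\tilde\sigma$ is conforming and $\tilde\sigma\le(1+\epsilon)\sigma$. Every normalized $g$ satisfies $c_g(\sigma)=\int_0^\infty g(\{v\mid\sigma(v)>x\})\,dx$. If $g$ is also monotone, it follows that
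$$c_g(\tilde\sigma)\le(1+\epsilon)\,c_g(\sigma).\tag{4}$$

Let $\delta=\epsilon/2$ and $m=21\alpha kn/\delta^2$. Sample with $p_e=\min\{1,\ m\,c_{f_e}(\pi)/c_f(\pi)\}$. The expected size is at most $m=O(\alpha n/\epsilon^3)$.

Let $S$ be the $i$-th suffix of a conforming ordering. Then $S\subseteq S_{\lceil i/k\rceil}(\pi)$, so monotonicity gives $f_e(S)\le k\,c_{f_e}(\pi)/i$. Lemma 1 applies to $x_e=f_e(S)$ with
$$M_i=\frac{k\,c_f(\pi)}{mi},\qquad y_i=\frac{3M_i\,i}{\delta}\Big(4+\ln\frac{3n}{i}\Big).$$
There are at most $\binom n{i-1}\le(3n/i)^i$ such sets. So, except with probability $\sum_i2\exp(-4i)<0.04$, all of them satisfy $|f'(S)-f(S)|\le\delta f(S)+y_i$, for every $i$.

Since $\sum_i\ln(n/i)\le n$, we have
$$\sum_iy_i\le\frac{21kn\,c_f(\pi)}{\delta m}\le\delta\,OPT.$$
Thus (1) holds for every conforming ordering.

Finally, let $\sigma$ be $\beta$-approximate for $f'$, and let $\rho$ be optimal for $f$. By (1) and (4),
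$$(1-\epsilon)\,c_f(\tilde\sigma)\le c_{f'}(\tilde\sigma)\le(1+\epsilon)\beta\,c_{f'}(\tilde\rho)\le(1+\epsilon)^3\beta\,OPT.\qquad∎$$

## 3 Set Cover and Ranking Problems

### 3.1 Recursive Pinning

**Overview:** Consider a graph and an optimal ordering. Keep all edges that meet the first $k$ vertices; there are at most $kn$ of them. The other edges have total weight at most $OPT/k$, so Lemma 3 lets us sample them down to $O(n^2/(k\epsilon^2))$ edges. The choice $k\approx\sqrt n/\epsilon$ gives $O(n^{3/2}/\epsilon)$.

In higher rank we cannot keep all hyper-edges through an early vertex $u$. However, these hyper-edges contribute only to sets that contain $u$. On such sets the error allowance is governed by $\Phi(\{u\})$, which can be much larger than $OPT$. So we pin $u$ and repeat.

The procedure returns a family $\mathcal C$ of *core sets*, which receive special treatment at a price of $a$ each, and a sampling rate $q_e$ for each hyper-edge.

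**Lemma 4.** *Consider an MIR instance with all slacks at most $d$. Let $a,\Lambda>0$ and $\gamma=(an/\Lambda)^{2^{1-d}}$. There are a family $\mathcal C$ of subsets of $V$ and numbers $q_e\ge0$ with*
$$a|\mathcal C|+\sum_eq_e\le8\gamma\Lambda,\tag{5}$$
*such that whenever $f_e(S)>0$, at least one of the following holds:*

*(i) $S\cap e$ is a union of members of $\mathcal C$ of size $d_e$;*

*(ii) $q_e\ge\Lambda w_e/\Phi(S)$.*

*For an MSSC instance, the same statement also holds with $\gamma=(a/\Lambda)^{2^{-d}}$.*

*Proof.* Call the left side of (5) the *price*. If $\gamma>1/2$, take $\mathcal C=\emptyset$ and $q_e=\Lambda w_e/f(V)$. Then (ii) always holds, and the price is at most $\Lambda$. So assume $\gamma\le1/2$.

Let $\gamma_s$ be the expression for $\gamma$ with $d$ replaced by $s$, and put $m_s=4\gamma_s\Lambda$. Since $\gamma_{s-1}=\gamma_s^2$, we have
$$m_s=2\sqrt{\Lambda m_{s-1}},\qquad m_1+\dots+m_d\le2m_d=8\gamma\Lambda.$$
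It therefore suffices to handle the hyper-edges of each slack $j\le d$ at price $m_j$. Fix $j$ and consider only these hyper-edges. The function $\Phi$ still refers to the whole instance.

For each set $\tau$ of size $j-s$, we construct a pair $(\mathcal C^\tau,q^\tau)$ of price at most $m_s$. It will satisfy (i) or (ii) whenever
$$\tau\subseteq S\cap e\quad\text{and}\quad|S\cap e|\ge j.\tag{6}$$
The case $\tau=\emptyset$ is what we need. We use induction on $s$.

*Base case.* For the first value of $\gamma$, start at $s=1$. Take $\mathcal C^\tau=\{\tau\cup\{u\}\mid u\notin\tau\}$ and $q^\tau=0$. Then (6) implies (i), and the price is at most $an\le m_1$.

For the second value of $\gamma$, start at $s=0$. Take $\mathcal C^\tau=\{\tau\}$ and $q^\tau=0$. In MSSC we have $|e|=j$, so (6) forces $S\cap e=\tau$ and (i) holds. The price is $a\le m_0$.

*Inductive step.* Put $k=\lfloor\sqrt{\Lambda/m_{s-1}}\rfloor$. Let $P$ consist of the first $\min\{k,n\}$ vertices of an ordering that attains $\Phi(\tau)$. Define
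$$U=(V\setminus P)\cup\tau,\qquad R=\{e\mid\ |e\cap U|\ge j\}.$$
If $k\ge n$, then $U=\tau$ and $R$ is empty. Otherwise the first $k+1$ suffixes of the ordering contain $V\setminus P$, so $\Phi(\tau)\ge(k+1)f(U)$. In both cases,
$$\sum_{e\in R}w_e\le\frac{\Phi(\tau)}{k+1}.$$
Now set
$$\mathcal C^\tau=\bigcup_{u\in P\setminus\tau}\mathcal C^{\tau\cup\{u\}},\qquad q_e^\tau=\frac{\Lambda w_e}{\Phi(\tau)}\,\mathbf 1[e\in R]+\sum_{u\in P\setminus\tau}q_e^{\tau\cup\{u\}}.$$
The price is at most $km_{s-1}+\Lambda/(k+1)\le2\sqrt{\Lambda m_{s-1}}=m_s$.

Suppose that (6) holds. If $S\cap e$ contains some $u\in P\setminus\tau$, we apply the induction hypothesis for $\tau\cup\{u\}$. Otherwise $S\cap e\subseteq U$, and so $e\in R$. Since $\Phi(\tau)\le\Phi(S)$, this gives (ii). ∎

### 3.2 Min Sum Set Cover

*Proof of the upper bounds in Theorems 1 and 2.* Apply Lemma 4 with $d=r$ and $a=1$. For MSSC, alternative (i) says that $e\in\mathcal C$. Put $p_e=1$ if $e\in\mathcal C$, and $p_e=\min\{1,q_e\}$ otherwise. Then (3) holds with $h_e=f_e$, and the expected size is at most $8\gamma\Lambda$.

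With $\Lambda=\Lambda_{\rm all}$ and the first value of $\gamma$, this bound is $8n(108n/\epsilon^2)^{1-2^{1-r}}$. With $\Lambda=\Lambda_{\rm one}$ and the second value of $\gamma$, it is $8(800n/\epsilon^2)^{1-2^{-r}}$.

It remains to avoid computing $\Phi$ exactly. Theorem 1 of [11] states that the greedy algorithm is a factor 4 approximation for MLOP with a normalized nonnegative supermodular function. The function $S\mapsto f(S\cup\tau)-f(\tau)$ is of this kind. So greedy returns an ordering whose pinned cost $B_\tau$ lies between $\Phi(\tau)$ and $4\Phi(\tau)$.

Run the construction of Lemma 4 with these orderings, with $B_\tau$ in place of $\Phi(\tau)$, and with $4\Lambda$ in place of $\Lambda$. Alternative (ii) still holds for the original $\Lambda$, and the bound (5) grows by a factor of at most 4. Since $km_{s-1}\le m_s$, each level of the recursion has $O(\Lambda)$ calls. The running time is therefore polynomial in the input size and $1/\epsilon$. ∎

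### 3.3 Multiple Intents Ranking

In MIR, many hyper-edges can contain the same core set, and we cannot keep them all. Instead we treat the core sets as the points of a new ground set. On this ground set, each term is within a factor $K$ of a coverage term. We need the following form of coverage sparsification, which allows oversampling.

**Lemma 5.** *Let $\mathcal C$ be a set of at most $N$ points, where $N\ge1$. For each $e$, let $I_e\subseteq\mathcal C$ and $w_e>0$. Let $g_e(X)$, for $X\subseteq\mathcal C$, depend only on $X\cap I_e$. Suppose that it vanishes when $X\cap I_e=\emptyset$ and lies in $[w_e,Kw_e]$ otherwise. Let $0<\delta\le1$ and $a=12K\delta^{-2}\ln(10N)$.*

*There are $q'_e\ge0$ with $\sum_eq'_e\le a|\mathcal C|$ such that, if $p_e\ge\min\{1,q'_e\}$ for all $e$, then with probability at least $0.99$,*
$$\Big|\sum_e(\lambda_e-1)g_e(X)\Big|\le2\delta\sum_eg_e(X)\qquad\text{for all }X\subseteq\mathcal C.$$

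*Proof.* Discard the terms with $I_e=\emptyset$, setting $q'_e=0$, and discard the points that lie in no $I_e$. Then proceed in rounds. In round $i$, choose a nonempty set $X_i$ of remaining points that minimizes
$$\rho_i=\frac1{|X_i|}\sum_{e\in E_i}w_e,$$
where $E_i$ is the set of remaining terms with $I_e\cap X_i\ne\emptyset$. Delete $X_i$ and $E_i$.

The set $X_i\cup X_{i+1}$ was a candidate in round $i$, so $0<\rho_1\le\rho_2\le\cdots$. Put $q'_e=aw_e/\rho_i$ for $e\in E_i$. These numbers sum to $a\sum_i|X_i|\le a|\mathcal C|$.

Let $\rho_0=0$ and
$$G_i=\sum_{j\ge i}\sum_{e\in E_j}g_e/\rho_j.$$
Then $\sum_eg_e=\sum_i(\rho_i-\rho_{i-1})G_i$, and the same identity holds after reweighting. It suffices to preserve each $G_i$ within $1\pm2\delta$.

The function $G_i$ depends only on the points of $X_i\cup X_{i+1}\cup\cdots$. Let $X$ be a nonempty subset of this union. By minimality in round $j$, the terms of $E_j$ that meet $X\cap X_j$ have weight at least $\rho_j|X\cap X_j|$. Hence $G_i(X)\ge|X|$.

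Apply Lemma 1 to the summands of $G_i(X)$, with $M=K/a$ and $y=\delta|X|$. The error exceeds $2\delta G_i(X)$ with probability at most $2(10N)^{-4|X|}$. There are at most $N$ indices $i$ and at most $N^s$ sets of size $s$. The total failure probability is below $0.01$. ∎

*Proof of the upper bound in Theorem 4.* Put
$$\delta=\epsilon/5,\qquad N=8n^2,\qquad a=12K\delta^{-2}\ln(10N),\qquad\Lambda=12Kn^2/\delta^2.$$
Apply Lemma 4, where now $\gamma=(\ln(10N)/n)^{2^{1-d}}$. Since $\gamma\le\ln(10N)$, inequality (5) gives $|\mathcal C|\le N$.

Let $I_e$ consist of the members of $\mathcal C$ that have size $d_e$ and are contained in $e$. Define
$$g_e(X)=f_e\Big(\bigcup_{A\in X\cap I_e}A\Big),\qquad X(S)=\{A\in\mathcal C\mid A\subseteq S\},$$
$$h_e(S)=f_e(S)-g_e(X(S)).$$
The functions $g_e$ satisfy the hypotheses of Lemma 5. Also $0\le h_e\le f_e\le Kw_e$.

Alternative (i) of Lemma 4 implies $h_e(S)=0$. So whenever $h_e(S)>0$, alternative (ii) holds, and
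$$q_e\ge\frac{12n^2}{\delta^2}\cdot\frac{h_e(S)}{\Phi(S)}.$$

Sample with $p_e=\min\{1,q_e+q'_e\}$. With probability at least $0.98$, the conclusions of Lemmas 3(a) and 5 both hold. For every ordering, the functions $h_e$ then contribute an error of at most $3\delta c_f(\sigma)$, and the functions $g_e$ contribute at most $2\delta c_f(\sigma)$. This proves (1). By (5), the expected size is at most $8\gamma\Lambda$, as claimed. ∎

## 4 Lower Bounds

### 4.1 A Layered Instance

We construct a hyper-graph that splits into many small blocks. An ordering can cheaply cover everything outside one block, and then leave a chosen part of that block uncovered for $\Omega(n)$ steps. Every block is therefore visible in the objective.

Let $n\ge1000$ and $\ell=\lfloor n/5\rfloor$. Fix integers $1\le s\le\log_2n$ and $1\le b\le\ell$, and put $\Gamma=\ell b$. Define layer sizes $L_s,\dots,L_1$ and products $P_j=L_jL_{j+1}\cdots L_s$ by
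$$L_s=b\Big\lfloor\sqrt{\ell/b}\Big\rfloor,\qquad L_j=\Big\lceil\sqrt{2^{-j}\Gamma/P_{j+1}}\,\Big\rceil\quad(j<s).$$
Then $\sqrt\Gamma/2\le L_s\le\sqrt\Gamma\le\ell$. Since $\lceil x\rceil(\lceil x\rceil-1)\le2x^2$ for $x>0$, we have
$$(L_j-1)P_j\le2^{1-j}\Gamma\qquad(j<s).\tag{7}$$
We also have $P_j/\Gamma\ge\sqrt{2^{-j}P_{j+1}/\Gamma}$. Iterating this, and using $\sum_{j\ge1}j2^{-j}=2$, gives
$$P_1\ge\tfrac14\,\Gamma\,(P_s/\Gamma)^{2^{1-s}}\ge\tfrac18\,(\ell b)^{1-2^{-s}}.\tag{8}$$
For $j<s$ we have $L_j\le1+\sqrt{2^{1-j}\ell}$, so $\sum_{j<s}L_j\le s+3.5\sqrt\ell\le\ell$.

We can therefore partition $V$ into layers $V_1,\dots,V_s$ of sizes $L_1,\dots,L_s$, two sets $Y,Z$ of size $\ell$, and a set $D$ of at least $\ell$ dummy vertices.

A *transversal* consists of one vertex from each layer. Let $\mathcal T$ be the set of all $P_1$ transversals, and let $\theta(S)$ count the transversals contained in $S$. Split $V_s$ into groups of size $b$. A *block* consists of the $b$ transversals that share their vertices $v_1,\dots,v_{s-1}$ in the first $s-1$ layers and end in a given group. The blocks partition $\mathcal T$.

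For a subset $X$ of a given block and a set $W\subseteq Y\cup Z$, define
$$T(X,W)=\{v_1,\dots,v_{s-1}\}\cup W\cup\bigcup_{A\in X}A.$$
The transversals contained in this set are exactly the members of $X$. We say that a set function $g$ *ignores* $D$ if $g(S)=g(S\setminus D)$ for all $S$.

**Lemma 6.** *For each $T=T(X,W)$ there are orderings $\sigma,\sigma'$ with $c_\theta(\sigma),c_\theta(\sigma')\le9\ell b$ such that*
$$c_g(\sigma)-c_g(\sigma')=|D|\,g(T)$$
*for every normalized $g$ that ignores $D$.*

*Proof.* Both orderings begin with $V_1\setminus T,\dots,V_s\setminus T,(Y\cup Z)\setminus T$, listed in the same way. The ordering $\sigma$ continues with $D$ and then $T$. The ordering $\sigma'$ continues with $T$, in the same internal order, and then $D$.

A suffix that starts at a vertex outside $D$ has the same value in both orderings. A suffix that starts in $D$ has value $g(T)$ in $\sigma$ and value zero in $\sigma'$. This proves the identity.

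A suffix that starts in $V_j\setminus T$ contains only one vertex from each earlier layer, so it contains at most $P_j$ transversals. Every suffix that starts after these layers contains at most $b$ transversals. By (7) and $n\le6\ell$, each ordering has $\theta$-cost at most
$$\sum_{j<s}(L_j-1)P_j+L_s^2+nb\le2\Gamma+\Gamma+6\Gamma.\qquad∎$$

Suppose that $f$ and $f'$ are normalized and ignore $D$, and that $|c_f-c_{f'}|\le\eta\,c_\theta$ holds at both of these orderings. Then Lemma 6 gives
$$|f(T)-f'(T)|\le18\eta b.\tag{9}$$

For Theorems 1–3 we take $b=\lfloor(1000\epsilon)^{-2}\rfloor$. In the range (2), we have
$$16\le b\le\ell,\qquad b=\Theta(\epsilon^{-2}),\qquad\epsilon b\le\sqrt b/1000.$$
If $s=\lfloor\log_2n\rfloor$, then $(\ell b)^{2^{-s}}\le2$, and (8) gives $P_1=\Omega(n/\epsilon^2)$. So larger values of $s$ are never needed.

### 4.2 One Ordering

*Proof of the lower bound in Theorem 2.* Take $s=\min\{r,\lfloor\log_2n\rfloor\}$. Let the hyper-edges be the transversals, so that $f=\theta$. Suppose that some $\epsilon$-estimator has size at most $P_1/4$.

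Write $z(X)=\sum_{e\in X}(\lambda_e-1)$, and fix a subset $X$ of a block. With probability at least $0.8$, both orderings for $T(X,\emptyset)$ satisfy (1). In that case (9) gives
$$|z(X)|\le18\epsilon b\le0.018\sqrt b.\tag{10}$$

Now fix $\lambda$, and choose a uniformly random block and a uniformly random subset $X$ of it. With probability at least $1/2$, the block has $h\ge b/2$ members with $\lambda_e=0$. Condition on such a block, and on which of its other members lie in $X$. Then $z(X)$ is a constant minus a binomial variable with parameters $h$ and $1/2$.

Each value of this variable has probability at most $1/\sqrt h$. So (10) holds with conditional probability at most $(0.036\sqrt b+1)\sqrt{2/b}<1/2$. Overall, (10) fails with probability at least $1/4$, which contradicts the bound $0.2$ above.

Hence the size exceeds $P_1/4$, and (8) completes the proof. ∎

### 4.3 All Orderings

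We now use the hyper-edges $A\cup\{y\}$, where $A\in\mathcal T$ and $y\in Y$. We identify them with $\mathcal T\times Y$, and put $N=P_1\ell$. Any unweighted subfamily has cost function $f\le\ell\theta$. For a vector $z$ indexed by $\mathcal T\times Y$, write $z(F)=\sum_{e\in F}z_e$.

**Lemma 7.** *Suppose that $|z(X\times Y')|\le\ell\sqrt b/25$ for every subset $X$ of a block and every $Y'\subseteq Y$. Then $\|z\|_1\le N/4$.*

*Proof.* Fix a block $B$, and choose independent uniform signs $\xi_A$ for $A\in B$. Khintchine's inequality [18] states that $\mathbb E|\sum_A\xi_Ax_A|\ge\|x\|_2/\sqrt2$ for every real vector $x$. Together with the Cauchy–Schwarz inequality, it gives
$$\sum_{y\in Y}\sum_{A\in B}|z_{A,y}|\le\sqrt{2b}\;\mathbb E\sum_{y\in Y}\Big|\sum_{A\in B}\xi_Az_{A,y}\Big|.$$
For fixed signs, split $B$ according to $\xi_A$, and split $Y$ according to the sign of the inner sum. The quantity under the expectation becomes a signed sum of four terms $z(X\times Y')$. The left side is therefore at most $4\sqrt2\,\ell b/25<\ell b/4$. Now sum over the blocks. ∎

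*Proof of the lower bound in Theorem 1.* Take $s=\min\{r-1,\lfloor\log_2n\rfloor\}$, and include all $N$ hyper-edges with weight one. Let $\lambda$ be the weights of an $\epsilon$-sparsifier, and put $z_e=\lambda_e-1$.

Apply (9) to $T(X,Y')$ with $\eta=\epsilon\ell$. It gives $|z(X\times Y')|\le18\epsilon\ell b\le\ell\sqrt b/25$. By Lemma 7, at most $N/4$ of the $\lambda_e$ vanish. By (8), $N=\Omega\big(n(n/\epsilon^2)^{1-2^{1-r}}\big)$. ∎

*Proof of Theorem 3(a)–(c).* Part (a) follows from Theorems 1 and 2 with $r=\lfloor\log_2n\rfloor+1$.

For (b), consider all $2^N$ subfamilies of the instance just used. Fix the random bits so that at least two thirds of them are sketched correctly. If two of these receive the same sketch, their cost functions satisfy $|c_f-c_{f'}|\le2\epsilon\ell\,c_\theta$.

Let $z$ be the difference of their indicator vectors. By (9),
$$|z(X\times Y')|\le36\epsilon\ell b\le\ell\sqrt b/25.$$
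By Lemma 7, the two vectors are at Hamming distance at most $N/4$. A Hamming ball of this radius has at most $2^{0.82N}$ points. Hence there are at least $\frac23\,2^{0.18N}$ distinct sketches, which proves (b).

For (c), take $s=\lfloor\log_2n\rfloor$, so that $N=\Omega(n^2/\epsilon^2)$. Replace each hyper-edge $e\in\mathcal T\times Y$ by $e\cup Z_e$, where $Z_e\subseteq Z$ is arbitrary. These instances are indexed by $N\ell$ bits, and they still satisfy $f\le\ell\theta$. For $u\in Z$ and $W=Y'\cup(Z\setminus\{u\})$, we have
$$f(T(X,W))=\big|\{e\in X\times Y'\mid u\notin Z_e\}\big|.$$
Apply the argument of (b) to the vector $(\mathbf 1[u\notin Z_e])_e$, separately for each $u$. Two instances with the same correct sketch then differ in at most $N\ell/4$ bits. The same count shows that sketches need $\Omega(N\ell)=\Omega(n^3/\epsilon^2)$ bits.

For the matching upper bound, store the $(\epsilon/3)$-sparsifier of Section 2.1. Each of its $O(n^2/\epsilon^2)$ hyper-edges takes $n$ bits. Its nonzero weights lie between $1$ and $2n2^n$. After rounding to powers of $1+\epsilon/3$, each weight takes $O(\log(n/\epsilon))=O(n)$ bits. ∎

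*Proof of the lower bound in Theorem 4.* Let the vector have length $r$ and slack $d\ge2$. Scale it so that its last nonzero entry is $1$, and let $K$ be its sum.

Set aside a set $Q$ of $r-d$ vertices. On the other vertices, build the instance $\mathcal T\times Y$ with $s=d-1$ and $b=1$. Add $Q$ to every hyper-edge, and give each hyper-edge the fixed vector. On sets disjoint from $Q$, each term equals the corresponding MSSC term.

Put $Q$ in front of both orderings of Lemma 6. For any reweighting, this adds the same amount to both costs, so their difference is unchanged. For the original instance, the added amount is at most $rKN$. Since $P_1\le c_\theta(\sigma)\le9\ell$, we have $N\le9\ell^2$. Both orderings therefore cost at most $9(1+rK)\ell^2$.

For an $\epsilon$-sparsifier with $z_e=\lambda_e-1$, it follows that
$$|z(X\times Y')|\le18\epsilon(1+rK)\ell.$$
If $\epsilon\le1/(450(1+rK))$, Lemma 7 applies. The sparsifier then has at least $3N/4=\Omega(n^{2-2^{1-d}})$ terms. ∎
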